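# Synchronization by a Slowly Varying World

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiabatic phase reduction predicts that a shared parameter varying on a long time scale $1/\epsilon$ cannot change the phase differences of uncoupled identical oscillators. We show that random modulation does change them, and we find the law. The parameter is a smooth function of a stationary Gaussian moving average with any smoothness index $H>0$. It ranges over a fixed interval, not assumed small, on which the limit cycle is exponentially stable. We prove that on the time scale $\epsilon^{-2H}$ the modulation acts as a common white noise, through a fractional integral of the phase response curve.

For an uncoupled or symmetrically coupled pair with a nondegenerate phase response and no other noise, we obtain the leading-order synchronization rate and the coupling threshold. Both hold in probability up to stretched-exponential times. If the cycles share a trapping region, then on the synchronizing side of the threshold synchrony is almost sure and permanent. For Ornstein–Uhlenbeck modulation the effect is as large as coupling of order $\epsilon$, and it can reverse the prediction of the adiabatic theory.

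## 1 Introduction

Neural oscillators work in a chemical environment that changes slowly, irregularly and by large amounts. Kurebayashi, Shirasaka and Nakao [1] extended phase reduction to large, slow changes of a parameter $q(\epsilon t)$. Park and Ermentrout [2] added coupling of order $\epsilon$ and obtained, for the phase difference of a symmetric pair,

$$\frac{d\phi}{d\tau}=h(-\phi,q(\tau))-h(\phi,q(\tau)),\qquad \tau=\epsilon t, \tag{1}$$

where $h$ is the interaction function at frozen $q$. They applied (1) to periodic, quasi-periodic and Ornstein–Uhlenbeck (OU) modulation. They concluded that a slow common input, unlike a fast one, cannot synchronize uncoupled oscillators. They also asked for the equation that holds when fast correlated noise is added.

Here we determine what slow Gaussian modulation does to synchrony. The answer depends on its smoothness index $H$, which is $1/2$ for the OU process and increases by one with each further low-pass filter. Under the hypotheses of Theorem 2, uncoupled oscillators synchronize at the exponential rate

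$$\epsilon^{2H}\,\frac{A^2}{2}\;\mathbb E\sum_{m\ne0}\frac{m^2|\zeta_m|^2}{|m\omega|^{2H+1}}\,(1+o(1)). \tag{2}$$

In this formula $\omega$ is the frozen frequency, the $\zeta_m$ are the Fourier coefficients of the phase response to the input, and $A$ measures the high-frequency tail of the input. The expectation is over the value of the input. We also derive the limiting equation for a network with coupling and fast noise. It justifies (1) on times of order $1/\epsilon$ when $H>1/2$, and shows that (1) lacks a leading-order term when $H=1/2$.

The closest earlier results use a different small parameter or a special input. Synchronization by *weak* common noise was analyzed in [3, 4], and its competition with coupling in [5]. Goldobin, Teramae, Nakao and Ermentrout [6] expanded the Lyapunov exponent in the amplitude of a colored noise. Nagai, Nakao and Tsubo [7] used phase maps to treat rare switches between two parameter values. Arnold, Papanicolaou and Wihstutz [8] found asymptotics of the exponent of a linear oscillator with Markov noise. Mallick [9] showed how the spectral tail of a noise controls the energy growth of a nonlinear oscillator. Hairer and Li [10] obtained diffusions from equations driven by fractional Brownian motion with $1/3<H<1$, using an independent, mixing fast variable.

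In our problem there is no small amplitude, the input need not be Markov or a semimartingale, and the fast variable is driven by the input itself. Moreover, when $H$ is large, (2) lies below many orders of the adiabatic expansion. We deal with these difficulties by defining the phase through the *expected future* of the input. The construction combines adiabatic normal forms [11], conditional-expectation correctors [12], and the use of forecast curves as state variables [13].

We first construct this phase and average its equation. We then derive the network limit, the rate and threshold for a pair, and permanent synchrony. We finish with a Hopf oscillator for which (1) predicts antiphase although the pair synchronizes.

## 2 Methods

### 2.1 Weakly Coupled Oscillators With a Random Slow Parameter

Fix $H>0$ and put $\delta=\epsilon^{2H}$. We study $N$ oscillators in $\mathbb R^d$:

$$dX_i=\Big[F(X_i,z(\epsilon t))+\kappa_\epsilon\delta\sum_{j\ne i}G_{ij}(X_j,X_i)\Big]dt+\sqrt\delta\,\sigma\,dB_i. \tag{3}$$

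Here $\kappa_\epsilon\to\kappa\in\mathbb R$ and $\sigma\in\mathbb R^d$; either may be zero. The $B_i$ are standard scalar Brownian motions with constant correlations $\gamma_{ij}$. The functions $F$ and $G_{ij}$ are smooth. Only a bounded region will matter, so we take them bounded with all their derivatives. We assume the following throughout.

**(A1) The oscillator.** $F$ depends on $z$ through $q=\Phi(z)$, where $\Phi$ is smooth, has bounded derivatives, and takes values in a compact interval $Q$. For $q\in Q$ the frozen system has a limit cycle, depending smoothly on $q$, whose nontrivial Floquet multipliers lie inside the unit circle.

**(A2) The input.** $z(\tau)=\int_{-\infty}^\tau K(\tau-u)\,dW_u$, where $W$ is a Brownian motion independent of the $B_i$. The kernel is smooth on $(0,\infty)$, and $K^{(j)}\in L^2(1,\infty)$ for all $j\ge0$. For some $A\ge0$ and $\beta_0\in(0,1]$,

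$$|(K-Ak_0)^{(j)}(u)|\le C_j\,u^{H-\frac12+\beta_0-j}\quad(0<u\le1,\ j\ge0),\qquad k_0(u)=\frac{u^{H-1/2}}{\Gamma(H+\frac12)}.$$

The main example is the Matérn kernel $K=Ak_0e^{-u}$, with power spectrum $A^2(1+\nu^2)^{-H-1/2}$. For $H=1/2$ it gives the OU process. A kernel of index greater than $H$ also satisfies (A2) with index $H$ and $A=0$.

Write $U(\theta,z)$ for the cycle, $\omega(z)>0$ for its frequency, and $\varphi_s(X,z)$ for the frozen flow. We use the standard theory of isochrons [14, 15]. The asymptotic phase $\Theta(X,z)$ is smooth on the basin, it satisfies $F\cdot\nabla\Theta=\omega$, and

$$\varphi_s(X,z)-U(\Theta(X,z)+\omega(z)s,z)\longrightarrow0 \tag{4}$$

exponentially, with all derivatives in $(X,z)$. The convergence is uniform when $(X,q)$ ranges over a compact subset of the union of the basins. Let $\mathcal T_z$ be a closed tube of small fixed radius about the cycle.

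Let $Z=\nabla\Theta(U,z)$ be the adjoint solution, and let $\langle\cdot\rangle$ denote the mean over $\theta$. Define

$$\zeta=Z\cdot\partial_zF(U,z),\qquad g=Z\cdot\sigma,\qquad h_{ij}(\phi,z)=\big\langle Z(\theta)\cdot G_{ij}(U(\theta+\phi),U(\theta))\big\rangle .$$

A subscript $m$ denotes a Fourier coefficient in $\theta$. The effective response to the slow input will be the fractional integral

$$b(\theta,z)=A\sum_{m\ne0}(-im\omega(z))^{-H-1/2}\,\zeta_m(z)\,e^{im\theta}, \tag{5}$$

with the principal branch of the power. For a function $f(\theta_1,\dots,\theta_N)$ that depends only on phase differences, set

$$\mathcal L_zf=\kappa\sum_{i\ne j}h_{ij}(\theta_j-\theta_i,z)\,\partial_if+\frac12\sum_{i,j,m}\big(|b_m|^2+\gamma_{ij}|g_m|^2\big)\cos m(\theta_i-\theta_j)\,\partial_i\partial_jf. \tag{6}$$

The constants $C,c$ and the symbols $O(\cdot)$, $o(1)$ are deterministic and uniform in time, in $z$ and in the initial state.

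### 2.2 Calm Times

In fast time the input is

$$y(t)=z(\epsilon t)=\int_{-\infty}^tk(t-u)\,dw_u,\qquad k(s)=\sqrt\epsilon\,K(\epsilon s),\qquad w_t=\epsilon^{-1/2}W_{\epsilon t}.$$

Let $\mathcal F_t$ be generated by the increments of $w$ and the $B_i$ up to time $t$. The *forecast* made at time $t$ is

$$Y_t(s)=\mathbb E[y(t+s)\mid\mathcal F_t]=\int_{-\infty}^tk(t+s-u)\,dw_u,\qquad s\ge0.$$

It is jointly continuous, it is smooth for $s>0$, and $Y_t(0)=y(t)$.

Put $a=\frac12\min(H,\frac12)$ and $L=\epsilon^{-\beta}$. The exponent $\beta\in(0,a]$ and an integer $M$ are fixed in (9) below. Call $t$ *calm* if each of

$$\sup_{0\le s\le L}|Y_t(s)-y(t)|,\quad \sup_{0\le s\le L}|y(t-s)-y(t)|,\quad \sqrt\delta\sup_{0\le s\le L}|B_i(t)-B_i(t-s)|,\quad L^j|Y_t^{(j)}(L)|$$

is less than $\epsilon^a$, for all $i$ and $1\le j\le M+1$.

**Lemma 1.** *A given interval of length $L$ contains a time that is not calm with probability at most $C\exp(-c\epsilon^{-a})$. In particular, $[0,\exp(\epsilon^{-a/2})]$ is calm with probability tending to one.*

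*Proof.* By (A2), $|K^{(j)}(u)|\le Cu^{2a-1/2-j}$ for $0<u\le2$. Hence, for $0\le\tau\le1$,

$$\mathbb E|z(\tau)-z(0)|^2=\int_0^\tau K^2+\int_0^\infty|K(u+\tau)-K(u)|^2du\le C\tau^{4a}.$$

Conditional expectation can only decrease this variance. Also, for $j\ge1$,

$$\mathbb E|L^jY_t^{(j)}(L)|^2=(\epsilon L)^{2j}\int_{\epsilon L}^\infty|K^{(j)}|^2\le C(\epsilon L)^{4a}.$$

Since $\beta\le a\le1/4$ and $\delta\le\epsilon^{4a}$, all the centered Gaussian fields in the definition have variance $O(\epsilon^{3a})$. They are Hölder continuous in mean square in $(t,s)$, with constants polynomial in $1/\epsilon$. Dudley's bound gives expected suprema $O(\epsilon^{3a/2}\sqrt{\log(1/\epsilon)})$, and the Borell–TIS inequality gives the claim [16]. ∎

Write $\theta_i(t)=\Theta(X_i(t),y(t))$. On a calm interval of bounded length, Gronwall's inequality shows that $X_i$ follows the frozen flow to within $O(\epsilon^a)$. Iterate this over steps long enough for the frozen flow to halve the distance to the cycle. If $X_i(t_0)$ lies in the tube and $[t_0,t]$ is calm, the distance to the current cycle then satisfies

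$$\operatorname{dist}_i(t)\le C\big(e^{-c(t-t_0)}\operatorname{dist}_i(t_0)+\epsilon^a\big). \tag{7}$$

Call a calm interval *settled* if all these distances are $O(\epsilon^a)$ on it.

On a settled interval, $\theta_i(t+s)=\theta_i(t)+\omega(y(t))s+O(\epsilon^a)$ for bounded $s$. Let $J(\theta_1,\dots,\theta_N,z)$ have bounded Lipschitz norm $\|J\|$, and let $\bar J$ be its average over a common shift of all phases. Cutting time into successive frozen periods gives

$$\Big|\int_{t_1}^{t_2}(J-\bar J)(\theta(t),y(t))\,dt\Big|\le C\|J\|\big(1+\epsilon^a(t_2-t_1)\big). \tag{8}$$

### 2.3 The Forecast Phase

We first construct a phase adapted to smooth inputs. Let $z_j$ stand for the $j$th time derivative of $z_0=z$. Give $z_j$ weight $j$, and let $\mathcal D=\sum_{j\ge0}z_{j+1}\partial_{z_j}$.

**Lemma 2.** *There are functions $u_0=\Theta,u_1,\dots,u_M$ with the following properties. For $j\ge1$, $u_j$ is a polynomial in $z_1,\dots,z_j$, homogeneous of weight $j$, with coefficients smooth in $(X,z)$. The sum $\Theta_M=\sum_ju_j$ satisfies*

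$$(F\cdot\nabla+\mathcal D)\Theta_M=\Omega(z_0,\dots,z_M)+\mathcal Du_M,$$

*where $\Omega$ does not depend on $X$. Let $u_j^*$ be the restriction of $\partial_{z_j}\Theta_M$ to the cycle at $z_1=\dots=z_M=0$. Then $u^*_{j,m}=(-im\omega)^{-j-1}\zeta_m$ for $m\ne0$.*

*Proof.* Let $f(X,z)$ be smooth and put $f_0=f\circ U$. The function

$$u(X)=\frac1\omega\int_0^{\Theta(X)}(f_0-\langle f_0\rangle)\,d\theta-\int_0^\infty\big[f(\varphi_sX)-f_0(\Theta(X)+\omega s)\big]ds$$

is smooth by (4), and it solves $F\cdot\nabla u=f-\langle f_0\rangle$. Applying this to each coefficient, we solve successively $F\cdot\nabla u_j+\mathcal Du_{j-1}=\Omega_j$, with $\Omega_j$ independent of $X$. Summing gives the identity.

The coefficient of the monomial $z_j$ in the $j$th equation, restricted to the cycle, gives $\omega\partial_\theta u_j^*+u_{j-1}^*=\text{const}$. Differentiating $F\cdot\nabla\Theta=\omega$ in $z$ gives $\omega\partial_\theta u_0^*+\zeta=\omega'$. The Fourier coefficients follow. ∎

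The actual input need not have the derivatives that $\Theta_M$ requires, but its forecast has them at every positive horizon. For a path $Y$, let $\xi_s(X;Y)$ solve $\dot\xi=F(\xi,Y(s))$ with $\xi_0=X$. Define

$$\mathcal P(X,Y)=\Theta_M\big(\xi_L(X;Y),Y(L),Y'(L),\dots,Y^{(M)}(L)\big),\qquad \psi_i(t)=\mathcal P(X_i(t),Y_t).$$

We call $\psi_i$ the *forecast phase*. An increment $dw$ changes the forecast by $\sqrt\delta\,\hat k\,dw$, where $\hat k=\epsilon^{-H}k$. We therefore need

$$P_Y^{l}(X)=\partial_\alpha^l\,\mathcal P(X,Y+\alpha\hat k)\big|_{\alpha=0},\qquad l=0,1,2.$$

We write $P_z^l$ when $Y$ is the constant $z$. In particular, $P_z^0=\Theta(\cdot,z)+\omega(z)L$.

**Lemma 3.** *There is an exponent $C_0\ge H+2$, depending only on $H$, such that the following holds if $\beta<a/2$. On the tube, the derivatives of $P_z^l$ of order at most three in $(X,z)$ are $O(L^{C_0})$. At calm times $\nabla\xi_L(X;Y_t)$ is bounded on the tube, and*

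$$\|P^l_{Y_t}-P^l_{y(t)}\|_{C^2(\mathcal T_{y(t)})}\le CL^{C_0}\epsilon^a,\qquad l=0,1,2.$$

*Proof.* Put $z=y(t)$ and $Y^\mu=z+\mu(Y_t-z)$ for $0\le\mu\le1$. By (4), the propagators of the frozen variational equation are bounded for all forward times. Variation of constants shows that $e(s)=|\xi_s(X;Y^\mu)-\varphi_s(X,z)|$ satisfies $e(s)\le C\int_0^s(e^2+\epsilon^a)$. Since $L^2\epsilon^a\to0$, we get $e\le CL\epsilon^a$ on $[0,L]$. Gronwall's inequality then bounds the propagators along $\xi$ by $C\exp(CL^2\epsilon^a)=O(1)$.

Differentiate the equation for $\xi_s(X;Y^\mu+\alpha\hat k)$ in $X,z,\mu,\alpha$, at most five times in all and at most twice in $\alpha$. Each derivative of $\xi_L$ at $\alpha=0$ is a finite sum of iterated integrals over $[0,L]$, with a bounded number of integrations. The integrands are products of propagators, derivatives of $F$, and at most two factors $\hat k$. A derivative in $\mu$ adds a factor $Y_t-z=O(\epsilon^a)$.

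By (A2), $\int_0^L(1+\hat k^2)\le CL^{1+2H}$. Each derivative is therefore bounded by a fixed power of $L$, with an extra factor $\epsilon^a$ if it involves $\mu$.

Now compose with $\Theta_M$, whose derivatives are bounded on the relevant set. We have $|\hat k^{(j)}(L)|\le C_jL^H$, and the $\mu$-derivatives of the endpoint values $(Y^\mu)^{(j)}(L)$ are $O(\epsilon^a)$. So $M$ affects the constants but not the power of $L$. Integration over $\mu$ finishes the proof. ∎

Because $C_0$ does not depend on $M$, we may now fix

$$\beta=\frac{\min(a,\beta_0)}{4C_0},\qquad M>\frac{2H}{\beta}. \tag{9}$$

Then $L^{2C_0}\epsilon^{\min(a,\beta_0)}\to0$, $\delta L^{C_0}\to0$, and $L^{-M-1}=o(\delta)$.

**Lemma 4.** *Up to a term independent of $\theta$, the function $P_z^1(U(\theta,z))$ converges to $b(\theta,z)$ in $C^1$ as a function of $\theta$, uniformly in $z$.*

*Proof.* Since $Z$ solves the adjoint equation,

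$$P_z^1(U(\theta))=\int_0^L\zeta(\theta+\omega s)\,\hat k(s)\,ds+\sum_{j=0}^Mu_j^*(\theta+\omega L)\,\hat k^{(j)}(L).$$

By (A2), replacing $\hat k$ with $Ak_0$ costs $O(\epsilon^{\beta_0}L^{C_0})$ in $C^1$. For $m\ne0$ put $x=-im\omega$. By Lemma 2, the $m$th coefficient is then $A\zeta_m$ times

$$\int_0^Le^{-xs}k_0\,ds+e^{-xL}\sum_{j=0}^Mx^{-j-1}k_0^{(j)}(L)=x^{-H-1/2}-x^{-M-1}\int_L^\infty e^{-xs}k_0^{(M+1)}ds.$$

For $\operatorname{Re}x>0$ this identity follows by integrating the Laplace transform of $k_0$ by parts. It extends to imaginary $x\ne0$ by continuity. The last integral is $O(L^{H-1/2-M})=o(1)$, and $\sum|m\zeta_m|$ is bounded. ∎

At calm times, with $X_i$ in the tube, Itô's formula and Lemma 2 give

$$\begin{aligned}d\psi_i={}&\big[\Omega_t+\mathcal R_t(X_i)\big]dt+\sqrt\delta\,P^1_{Y_t}(X_i)\,dw+\tfrac\delta2\big[P^2_{Y_t}+\sigma^T\nabla^2P^0_{Y_t}\sigma\big](X_i)\,dt\\&+\nabla P^0_{Y_t}(X_i)\cdot\Big[\kappa_\epsilon\delta\sum_{j\ne i}G_{ij}(X_j,X_i)\,dt+\sqrt\delta\,\sigma\,dB_i\Big].\end{aligned} \tag{10}$$

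The Appendix justifies this formula for every $H>0$. The term $\Omega_t$ is the same for all oscillators. The remainder $\mathcal R_t(X)$ is $\mathcal Du_M$ evaluated at the end of the forecast. It has weight $M+1$, so it and its gradient are $O(L^{-M-1})=o(\delta)$. In the forecast phase, the large slow input has thus become a weak white noise.

### 2.4 Averaging

**Proposition 5.** *Let $f$ be a smooth function of the phase differences. On a settled interval whose endpoints are stopping times, the following holds simultaneously for all $t_1<t_2$ in the interval:*

$$f(\theta(t_2))-f(\theta(t_1))=\delta\int_{t_1}^{t_2}\mathcal L_{y}f(\theta)\,dt+\mathcal M(t_2)-\mathcal M(t_1)+o(1)\big(1+\delta(t_2-t_1)\big). \tag{11}$$

*Here $\mathcal M$ is a martingale of the form*

$$d\mathcal M=\sqrt\delta\Big[\sum_i\partial_if\;b(\theta_i,y)+o(1)\Big]dw+\sqrt\delta\sum_i\big[\partial_if\;g(\theta_i,y)+o(1)\big]dB_i.$$

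*Proof.* Apply Itô's formula to $f(\psi)$. Since $\sum_i\partial_if=0$, every term of (10) that is common to all $i$ disappears.

By Lemma 3, $\psi_i-\psi_j=\theta_i-\theta_j+O(L^{C_0}\epsilon^a)$. Replace $\psi$ by $\theta$, $Y_t$ by the constant $y(t)$, and $X_i$ by $U(\theta_i,y)$. By Lemmas 3 and 4 and the choice (9), the martingale has the stated form. The drift is $\delta(J+o(1))$, where

$$J=\sum_i\partial_if\Big[\kappa\sum_{j\ne i}Z(\theta_i)\cdot G_{ij}(U(\theta_j),U(\theta_i))+e_\epsilon(\theta_i)\Big]+\frac12\sum_{i,j}\partial_i\partial_jf\,\big[b(\theta_i)b(\theta_j)+\gamma_{ij}g(\theta_i)g(\theta_j)\big]$$

and $e_\epsilon=\frac12(P_z^2+\sigma^T\nabla^2\Theta\,\sigma)\circ U$.

We know only that $e_\epsilon=O(L^{C_0})$. However, its contribution to $\bar J$ is $\langle e_\epsilon\rangle\sum_i\partial_if=0$. Parseval's identity now gives $\bar J=\mathcal L_zf$. Since $\|J\|=O(L^{C_0})$, (8) proves (11). ∎

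### 2.5 Close to Synchrony

By a *symmetric pair* we mean (3) with $N=2$, $G_{12}=G_{21}$ and $\sigma=0$. Uncoupled oscillators are included. Put $v=X_2-X_1$, $\phi=\theta_2-\theta_1\in(-\pi,\pi]$ and $h=h_{12}$. Then $\mathcal L_z=\mathcal G\,\partial_\phi+D\,\partial_\phi^2$, with

$$\mathcal G=\kappa\,[h(-\phi,z)-h(\phi,z)],\qquad D=\sum_m|b_m(z)|^2(1-\cos m\phi).$$

Let $V(\phi)=\log|\sin(\phi/2)|$. The function $\ell=\mathcal L_zV$ extends smoothly and boundedly to $\phi=0$, where it equals

$$\lambda(z)=-2\kappa\,\partial_\phi h(0,z)-\frac{A^2}{2}\sum_{m\ne0}\frac{m^2|\zeta_m(z)|^2}{|m\omega(z)|^{2H+1}}. \tag{12}$$

To use $V$ in (11), we need every error to be small relative to $|\phi|$. Let $r(X,z)=X-U(\Theta(X,z),z)$ and $\Delta=r(X_2,y)-r(X_1,y)$. In the tube, $|v|$ is comparable to $|\phi|+|\Delta|$. Call a settled interval *aligned* if $\phi\ne0$ and $\Delta=O(\epsilon^a|\phi|)$ on it.

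**Lemma 6.** *Consider a symmetric pair with $v\ne0$ on a settled interval. Stopping times divide the interval into three consecutive, possibly empty, parts:*

1. *a part on which $|v(t_2)|\le Ce^{-c(t_2-t_1)}|v(t_1)|$ for all $t_1<t_2$;*
2. *a part of length at most $L$;*
3. *an aligned part.*

*If both oscillators start on the cycle, the whole interval is aligned. On an aligned interval, $\log|v|=V(\phi)+O(1)$, and (11) holds for $f=V$ with $d[\mathcal M]\le C\delta\,dt$.*

*Proof.* Under the frozen flow, $\phi$ is constant and $r$ evolves by $E_s(\theta,r)=r(\varphi_s(U(\theta)+r))$. This function vanishes at $r=0$, and its derivatives are $O(e^{-cs})$ by (4). The frozen amplitude difference is therefore at most $Ce^{-cs}|\Delta|+C\epsilon^a|\phi|$.

Over a bounded calm time, the true flow of the pair is within $O(\epsilon^a)$ of the frozen uncoupled flow in $C^1$. Both flows preserve the diagonal $X_1=X_2$, on which $\phi$ and $\Delta$ vanish. The resulting errors in $\phi$ and $\Delta$ are thus $O(\epsilon^a|v|)$. Hence, for $0\le s\le T_0$,

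$$\big||\phi(t+s)|-|\phi(t)|\big|\le C'\epsilon^a|v(t)|,\qquad|\Delta(t+s)|\le Ce^{-cs}|\Delta(t)|+C'\epsilon^a|v(t)|,$$

where only $C'$ depends on $T_0$.

Choose $T_0$ with $Ce^{-cT_0}\le1/4$, and proceed in steps of length $T_0$. While $|\Delta|>|\phi|$, each step at least halves $|\Delta|$. This is the first part. Once the ratio $x=|\Delta|/|\phi|$ is at most one, each step replaces it by at most $x/2+O(\epsilon^a)$. After a time $O(\log(1/\epsilon))\le L$ the ratio is $O(\epsilon^a)$, and it stays so, also between steps. If $\Delta=0$ initially, no waiting is needed.

It remains to check (11). Each coefficient in the equation for $\psi_2-\psi_1$ is a function $S(X_1,X_2)$ that vanishes on the diagonal. On an aligned interval such a function satisfies

$$|S(X_1,X_2)|\le C\|S\|_{C^1}|\phi|,\qquad|S(X_1,X_2)-S(U(\theta_1),U(\theta_2))|\le C\|S\|_{C^2}\,\epsilon^a|\phi|.$$

For the second bound, first move $X_2$ by $-\Delta$. Then translate both arguments by $-r(X_1)$, using that $(\nabla_1+\nabla_2)S$ also vanishes on the diagonal.

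By Lemmas 3 and 4, each replacement error in the proof of Proposition 5 therefore gains a factor $|\phi|$. In particular, $\psi_2-\psi_1=\phi\,(1+O(L^{C_0}\epsilon^a))$. These factors cancel the singularities $|V^{(j)}|\le C|\phi|^{-j}$. The resulting function $J$ extends smoothly across $\phi=0$ with $\|J\|=O(L^{C_0})$, so (8) applies as before. ∎

## 3 Results

### 3.1 The Reduced Equation for a Network

**Theorem 1.** *Assume (A1) and (A2), and start the oscillators on the cycle $U(\cdot,z(0))$ at fixed phases. As $\epsilon\to0$, the phase differences $(\theta_i-\theta_1)(s/\delta)$ converge in law, locally uniformly in $s$ and jointly with $z$. Conditionally on $z$, the limit is the diffusion whose generator at time $s$ is*

$$\mathcal A_s=\begin{cases}\mathcal L_{z(0)},&H<1/2,\\ \mathcal L_{z(s)},&H=1/2,\\ \mathbb E\,\mathcal L_{z(0)},&H>1/2.\end{cases}$$

*Proof.* Stop the process at the first time that is not calm. By Lemma 1 this does not affect the limit, and by (7) the interval before it is settled.

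Apply (11) to the sines and cosines of the phase differences. In the time $s$, each is the sum of a uniformly Lipschitz process, a continuous martingale whose quadratic variation has bounded density, and a term $o(1)$. This gives tightness. Pass to a subsequence that converges jointly with $W$.

Next we identify the drift, using $y(s/\delta)=z(\epsilon^{1-2H}s)$. For $H<1/2$ this tends to $z(0)$, and for $H=1/2$ it equals $z(s)$. For $H>1/2$, hold the phase differences fixed on short $s$-intervals, as tightness allows, and apply the ergodic theorem to $z$. In all three cases the drift in (11) converges to $\int\mathcal A_sf\,ds$.

We must still show that the limit of $\mathcal M$ remains a martingale when the whole input is known. For $\chi\in C_c^\infty(\mathbb R)$, let $\mathcal E=\exp(\int\chi\,dW-\frac12\int\chi^2)$. Fix $s_1<s_2$, put $t_j=s_j/\delta$, and let $\Upsilon$ be a bounded continuous functional of the rescaled phase differences up to $s_1$. By Girsanov's theorem,

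$$\mathbb E\big[\mathcal E\Upsilon(\mathcal M(t_2)-\mathcal M(t_1))\big]=\sqrt{\epsilon\delta}\;\mathbb E\Big[\mathcal E\Upsilon\int_{t_1}^{t_2}\chi(\epsilon t)\Big(\sum_i\partial_if\;b(\theta_i,y)+o(1)\Big)dt\Big],$$

with the integral stopped as above.

The integrand is supported on an interval of length $O(\min(\epsilon^{-1},\delta^{-1}))=O((\epsilon\delta)^{-1/2})$. Since $\langle b\rangle=0$, estimate (8) and an integration by parts show that the right side tends to zero.

The increments of $\mathcal M$ are bounded, by (11), and the variables $\mathcal E$ span a dense subspace of $L^2(W)$. So, conditionally on $W$, the limit solves the martingale problem for $\mathcal A_s$. The drift is smooth in the phases. The diffusion matrix is smooth and nonnegative definite, so it has a Lipschitz square root. The solution is therefore unique [17]. ∎

**Remark.** The proof also applies to $\mathcal F_0$-measurable initial states that depend on $\epsilon$ and lie within $O(\epsilon^a)$ of the cycle with probability tending to one. Every subsequential limit is then the same conditional diffusion, with a possibly random initial value. By stationarity, the initial time may be any deterministic function of $\epsilon$.

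Take two oscillators with $G_{12}=G_{21}$ and $H=1/2$, so that $s=\tau$ and the coupling is of order $\epsilon$. With $\widetilde B$ a Brownian motion independent of $z$, the limit is

$$d\phi=\mathcal G(\phi,z(\tau))\,d\tau+\Big[2\sum_{m\ne0}\frac{A^2|\zeta_m|^2}{m^2\omega^2}(1-\cos m\phi)+2\sum_m|g_m|^2(1-\gamma_{12}\cos m\phi)\Big]^{1/2}d\widetilde B, \tag{13}$$

where all coefficients are evaluated at $z(\tau)$.

For inputs of index greater than $1/2$ we have $A=0$. Equation (13) then reduces to (1) when $\kappa=1$ and $\sigma=0$. For $\sigma\ne0$ it is the equation with fast correlated noise requested in [2], and it extends the fixed-parameter equation of [4]. For OU modulation $A>0$, and the first sum is the term missing from (1).

### 3.2 The Rate of Synchronization and the Coupling Threshold

A symmetry of the phase response can produce clusters instead of synchrony [4]. We exclude this as follows.

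**(A3)** $A>0$, and $\zeta(\cdot,z)$ has least period $2\pi$ for almost every $z$.

Under (A3), $D(\phi,z)/\sin^2(\phi/2)$ is strictly positive on the whole circle for all $z$ in an open set of full measure. Define

$$\bar\lambda=\mathbb E\,\lambda(z(0)),$$

with $\lambda$ given by (12).

**Theorem 2.** *Assume (A1)–(A3). Start a symmetric pair on the cycle at two fixed distinct phases. Let $T=T_\epsilon$ satisfy $T\min(\epsilon,\delta)\to\infty$ and $T\le\exp(\epsilon^{-a/2})$. Then*

$$\frac{\log|X_2(T)-X_1(T)|}{\epsilon^{2H}\,T}\longrightarrow\min(\bar\lambda,0)\qquad\text{in probability}.$$

*If $\bar\lambda>0$, then $\log|X_2(T)-X_1(T)|/(1+\epsilon^{2H-1})$ is bounded in probability.*

For $\kappa=0$ we have $\bar\lambda<0$, and the rate is (2). With coupling, the threshold is $\bar\lambda=0$.

The main point in the proof is that other phase-locked states cannot hold the pair. We establish this first for the limiting diffusion $\phi_s$. Write $\ell_s=\mathcal A_sV$ and $\lambda_s=\ell_s(0)$. Let $\mathbb E^z_{\phi_0}$ denote expectation given $z$ and the initial value. For $\eta>0$, fix $\rho\in(0,\pi)$ so small that

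$$|\ell(\phi,z)-\lambda(z)|\le\eta\qquad\text{for }|\phi|\le\rho\text{ and all }z. \tag{14}$$

**Lemma 7.** *If (A3) holds and $\bar\lambda<0$, then*

$$\limsup_{S\to\infty}\ \mathbb E\,\sup_{\phi_0}\ \mathbb E^z_{\phi_0}\,\frac1S\int_0^S\ell_s(\phi_s)\,ds\le\bar\lambda.$$

*Proof.* The coefficients of $\mathcal A_s$ form a stationary process. The limit $\lambda_\infty=\lim S^{-1}\int_0^S\lambda_s\,ds$ equals $\lambda(z(0))$ if $H<1/2$, and $\bar\lambda$ otherwise. By Fatou's lemma, it suffices to bound the upper limit by $\lambda_\infty$ for almost every $z$.

The initial value $\phi_0=0$ is invariant and causes no difficulty. For other initial values, $dV(\phi_s)=\ell_s\,ds+d\mathcal M$ with $d[\mathcal M]\le C\,ds$.

Suppose $\lambda_\infty\ge0$. Then $H<1/2$ and $\lambda_s\equiv\lambda_\infty$. Until the first time that $|\phi|\ge\rho$, the integrand is at most $\lambda_\infty+\eta$. The rest of the integral has expectation at most $-V(\rho)$, because $V\le0$. This gives the bound.

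Suppose $\lambda_\infty<0$, and take a rational $\eta>0$ with $\lambda_\infty+2\eta<0$. For integers $n$, the quantity

$$I_n=\sup_{s\ge n}\int_n^s(\lambda_u+2\eta)\,du$$

is finite. Fix $x>0$, and call $n$ *deep* if $V(\phi_n)\le V(\rho)-I_n-x$. After a deep time, $|\phi|$ can reach $\rho$ only if $\mathcal M_s-\mathcal M_n\ge x+\eta(s-n)$ for some $s>n$. By the exponential martingale inequality, this has probability at most $e^{-c\eta x}$.

Let $p_n$ be the infimum, over $\phi_{n-1}$, of the conditional probability that $n$ is deep. In the coordinate $\log\tan(\phi/4)$, $0<\phi<2\pi$, the diffusion has bounded coefficients. By (A3), it is almost surely uniformly elliptic for times near $n$. From any starting point it can therefore move outward by any prescribed distance, with probability bounded below. Hence $p_n>0$.

On the shift-invariant event $\{\lambda_\infty+2\eta<0\}$ the sequence $p_n$ is stationary. Poincaré recurrence gives $\sum p_n=\infty$ there. A deep time thus occurs by time $n$ with probability tending to one, uniformly in $\phi_0$.

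By (14), the upper limit is at most $\lambda_\infty+\eta+Ce^{-c\eta x}$. Let $x\to\infty$ and then $\eta\to0$. ∎

*Proof of Theorem 2.* By Lemmas 1 and 6, $[0,T]$ is aligned with probability tending to one. We work on this event and stop $\mathcal M$ at the first time that is not calm.

*Lower bound.* Take $\rho\le|\phi(0)|$ in (14). Let $t_*$ be the last time in $[0,T]$ at which $|\phi|\ge\rho$. Lemma 6 gives

$$V(\phi(T))\ge V(\rho)-1+\delta\int_{t_*}^T(\lambda(y)-2\eta)\,dt+\mathcal M(T)-\mathcal M(t_*). \tag{15}$$

Since $\delta T\to\infty$, Doob's inequality gives $\sup_{t\le T}|\mathcal M(t)|/(\delta T)\to0$ in probability. Since $\epsilon T\to\infty$, the ergodic theorem gives

$$\sup_{t\le T}\frac1T\Big|\int_t^T(\lambda(y)-\bar\lambda)\Big|\to0.$$

Thus $\log|v(T)|/(\delta T)\ge\min(\bar\lambda,0)-3\eta$ with probability tending to one. As $|v|$ is bounded, this proves the first claim when $\bar\lambda\ge0$.

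*Upper bound for $\bar\lambda<0$.* Let $R_\epsilon=T^{-1}\int_0^T\ell(\phi,y)\,dt$, with the integrand set to zero where the phases are undefined. This variable is bounded. By Lemma 6, it differs from $\log|v(T)|/(\delta T)$ by a quantity that tends to zero in probability.

Cut $[0,T]$ into blocks of length $S/\delta$. The incomplete last block is negligible. For each $\epsilon$, choose the block on which the integral of $\ell$ has the largest expectation, and apply the Remark to that block. Letting $\epsilon\to0$ and then $S\to\infty$, Lemma 7 gives

$$\limsup_{\epsilon\to0}\mathbb ER_\epsilon\le\bar\lambda. \tag{16}$$

Together with boundedness and the lower bound in probability, this implies $R_\epsilon\to\bar\lambda$ in probability.

*The second claim.* Take $3\eta<\bar\lambda$ in (15). By stationarity and the ergodic theorem, $\inf_{t\le T}\delta\int_t^T(\lambda(y)-3\eta)$ is bounded below by $-\delta/\epsilon$ times a finite random variable whose law does not depend on $\epsilon$. Splitting according to the integer part $j$ of $\delta(T-t)$ gives

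$$\mathbb P\Big(\sup_{t\le T}\big[\mathcal M(t)-\mathcal M(T)-\eta\delta(T-t)\big]>x\Big)\le2\sum_{j\ge0}e^{-c(x+\eta j)^2/(j+1)}.$$

The right side tends to zero as $x\to\infty$. The claim now follows from (15). ∎

### 3.3 Permanent Synchrony

Over infinite time, a Gaussian input occasionally moves quickly and could throw an oscillator out of its basin. A statement for all time therefore needs a global hypothesis.

**(A4)** There is a compact region $\mathcal K$ with smooth boundary that lies in the basin of the cycle for every $q\in Q$. On its boundary, $F$ points strictly inward for every $q\in Q$.

For small $\epsilon$, a symmetric pair cannot leave $\mathcal K\times\mathcal K$, whatever the input. Estimate (7) then also holds for initial states in $\mathcal K$.

**Theorem 3.** *Assume (A1)–(A4), and consider a symmetric pair with $\bar\lambda<0$. For every $\eta'>0$ there is $\epsilon_0>0$ such that, for each $\epsilon<\epsilon_0$ and each initial state in $\mathcal K\times\mathcal K$,*

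$$\limsup_{t\to\infty}\frac1t\log|X_2(t)-X_1(t)|\le(\bar\lambda+\eta')\,\epsilon^{2H}\qquad\text{almost surely}.$$

*In particular, under (A1)–(A4) and for small $\epsilon$, any finite number of uncoupled oscillators with $\sigma=0$ that start in $\mathcal K$ synchronize almost surely.*

*Proof.* Take $\eta>0$ with $5\eta<\min(|\bar\lambda|,\eta')$. We allow any $\mathcal F_0$-measurable initial state in $\mathcal K\times\mathcal K$, and we may assume $v(0)\ne0$.

*Step 1: a bound valid at all times.* Divide time into cells of length $L$. Call a cell *bad* if it contains a time that is not calm, and let $\mathcal N(t_1,t_2)$ count the bad cells that meet $[t_1,t_2]$. Start a stretch at time zero and at the end of each bad cell. End it at the next time that is not calm.

By (7), a stretch is settled after a time $L$. It then has the three parts of Lemma 6. On the first part, the decay rate $-c$ is less than $\delta\ell$. On the aligned part, (11) holds for $V$. Everywhere else, we use the Lipschitz bound $\frac{d}{dt}\log|v|\le C$. Adding these estimates gives, for all $t_1<t_2$,

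$$\log\frac{|v(t_2)|}{|v(t_1)|}\le\delta\int_{t_1}^{t_2}(\ell(\phi,y)+\eta)\,dt+\mathcal M(t_2)-\mathcal M(t_1)+CL\big(1+\mathcal N(t_1,t_2)\big). \tag{17}$$

Here $\mathcal M$ is the stochastic integral over the aligned parts, and $d[\mathcal M]\le C\delta\,dt$.

*Step 2: success with probability bounded below.* Put $T=\epsilon^{-2}\delta^{-1}$. The proof of (16) applies uniformly over initial states, because the initial transient affects only the first block. Since $R_\epsilon$ is bounded, there is $p>0$ such that $\mathbb P(R_\epsilon\le\bar\lambda/2)\ge3p$ for all small $\epsilon$. By (17), with probability at least $2p$,

$$\log|v(T)|\le\tfrac14\bar\lambda\,\epsilon^{-2}. \tag{18}$$

Now consider the suprema, over $t\ge T$, of

$$\delta\int_T^t(\lambda(y)-\bar\lambda-\eta),\qquad\mathcal M(t)-\mathcal M(T)-\eta\delta(t-T),\qquad CL\,\mathcal N(T,t)-\eta\delta(t-T).$$

The first is $\delta/\epsilon$ times a finite variable with a fixed law. The second has an exponential tail, uniformly in $\epsilon$. The third is $O(L)$ outside an event of probability $O(\delta^{-1}e^{-c\epsilon^{-a}})$, by Lemma 1 and the maximal ergodic theorem. All three are therefore negligible compared with $\epsilon^{-2}$, in probability.

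Combine (14), (17) and (18). With probability at least $p$,

$$\log|v(t)|\le\tfrac18\bar\lambda\,\epsilon^{-2}+(\bar\lambda+5\eta)\,\delta\,(t-T)$$

from time $T$ until $|\phi|$ reaches $\rho$. Since $|\phi|\le C|v|$ on $\mathcal K\times\mathcal K$, this bound prevents $|\phi|$ from ever reaching $\rho$. The conclusion of the theorem thus holds with probability at least $p$.

*Step 3: probability one.* Fix a small $\epsilon$, and let $\mathcal B$ be the event that the conclusion fails. Let $\pi_0$ be the essential supremum of $\mathbb P(\mathcal B\mid\mathcal F_0)$ over all $\mathcal F_0$-measurable initial states. Such states can be pasted together on $\mathcal F_0$-measurable sets, so Step 2 gives $\mathbb E\pi_0\le1-p$.

Let $\pi_n$ be the shift of $\pi_0$ by time $n$. The Brownian shift is ergodic, so $\liminf\pi_n\le1-p$ almost surely. Restarting at time $n$ gives $\mathbb P(\mathcal B\mid\mathcal F_n)\le\pi_n$. By Lévy's zero–one law, the left side converges to $\mathbf 1_{\mathcal B}$. Hence $\mathbb P(\mathcal B)=0$. ∎

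### 3.4 A Lambda-Omega System

In the $\lambda$–$\omega$ example of [2], the parameter multiplies $r^2-1$, which vanishes on the cycle. Thus $\zeta\equiv0$ and the new term is absent. This is consistent with the close agreement found there under OU modulation.

Now let the parameter move the center of the cycle:

$$F(X,z)=f(X-\Phi(z)e_1),\qquad f(x)=(1-|x|^2)\,x+(-x_2,x_1),\qquad\Phi(z)=q_1\tanh z.$$

Take diffusive coupling $G_{ij}=X_j-X_i$ and $\sigma=0$. Then $\omega=1$ and $Z=(-\sin\theta,\cos\theta)$, which gives

$$\zeta=-\Phi'(z)\cos\theta,\qquad h=\sin\phi,\qquad\bar\lambda=-2\kappa-\frac{A^2}4\,\mathbb E\,\Phi'(z(0))^2.$$

Condition (A3) holds when $A>0$ and $q_1>0$. For a small fixed $q_1$, condition (A4) holds with the annulus $\frac12\le|X|\le\frac32$.

With OU modulation, (13) becomes

$$d\phi=-2\kappa\sin\phi\,d\tau+\sqrt2\,A\,\Phi'(z(\tau))\,|\sin(\phi/2)|\,d\widetilde B.$$

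Suppose that

$$-\tfrac18A^2\,\mathbb E\,\Phi'(z(0))^2<\kappa<0.$$

The adiabatic equation $\phi'=-2\kappa\sin\phi$ then sends every nonzero phase difference to $\pi$. By Theorem 3, for all small $\epsilon$ the actual pair, started in the annulus, synchronizes almost surely. It does so although synchrony is unstable at every frozen value of the parameter.

## 4 Discussion

For the Matérn input, the power spectrum $S_\epsilon(\nu)$ of $z(\epsilon t)$ is asymptotic to $A^2\epsilon^{2H}|\nu|^{-2H-1}$ at each fixed $\nu\ne0$. The rate (2) can therefore be written, to leading order, as

$$\tfrac12\,\mathbb E\sum_{m\ne0}m^2|\zeta_m(z)|^2\,S_\epsilon(m\omega(z)).$$

This is the weak-noise expression of [6], evaluated on the frozen oscillator and averaged over the input. Theorem 2 shows that it holds without any small amplitude. The large, slow part of the input determines which oscillator is present, and the faint spectral tail at the harmonics of that oscillator synchronizes it.

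For coupling of order $\epsilon$, the OU process is the borderline case. If $H>1/2$, equation (1) is correct on times of order $1/\epsilon$. If $H=1/2$, modulation and coupling compete through (13). If $H<1/2$, then $\kappa=0$, and under (A3) the modulation synchronizes a symmetric pair whatever the sign of the coupling.

The results have limits. The exact rate is proved in probability on long finite windows. At infinite time we prove only the almost sure upper bound, because a rare fast excursion could turn a phase difference into a rapidly decaying amplitude difference. Kernels that vanish to all orders at zero satisfy (A2) with $A=0$ for every $H$. Theorem 1 then shows that uncoupled oscillators without other noise keep their phase differences on every polynomial time scale, but it does not identify what happens later. Non-Gaussian inputs, and modulation through a bifurcation of the cycle, are not covered.

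## 5 Conclusion

Defining phase through the forecast of the input turns a large, slow Gaussian modulation into a weak white noise with the explicit response curve (5). This gives a reduced equation for networks at every smoothness index. For nondegenerate symmetric pairs it also gives the rate of synchronization and the coupling threshold. A slowly varying random environment can therefore synchronize oscillators that are uncoupled, or even weakly repelling.

## Appendix: The Itô Formula for the Forecast Phase

Itô formulas for functionals of forecast curves are developed in [13]. We give a direct proof of the case needed here.

Work on a bounded time interval, and extend $k$ by zero to negative arguments. Since $H>0$, there is $p\in(2,3]$ with $k\in L^p_{\rm loc}$. In absolute time the forecast is

$$\hat Y_t(r)=\mathbb E[y(r)\mid\mathcal F_t]=\hat Y_0(r)+\int_0^tk(r-u)\,dw_u.$$

Gaussian moments and Minkowski's inequality give $\mathbb E\|\hat Y_{t'}-\hat Y_t\|_{L^p}^p\le C|t'-t|^{p/2}$.

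Let $\mathcal S(t,t',X,Y)$ be the flow of $\dot X=F(X,Y(r))$ from time $t$ to time $t'$. The second-order Taylor remainder of $F$ at an increment $x$ is $O(\min(|x|^2,|x|^3))=O(|x|^p)$. By Gronwall's inequality, $\mathcal S$ has a second-order expansion in $(X,Y)\in\mathbb R^d\times L^p$ whose remainder is bounded by a constant times the $p$th power of the increment. For continuous $Y$ we also have

$$\partial_t\mathcal S=-\nabla\mathcal S\,F(X,Y(t)),\qquad\partial_{t'}\mathcal S=F(\mathcal S,Y(t')).$$

Put $\Xi_t=\xi_L(X_i(t);Y_t)=\mathcal S(t,t+L,X_i(t),\hat Y_t)$. Telescope its increments over a partition of mesh $\Delta t$. In each step, first expand in $(X,Y)$ and then advance the two time arguments.

The Taylor remainders sum to $O(\Delta t^{\,p/2-1})$ in mean. The quadratic terms may be replaced by their conditional means, with a total mean-square error $O(\Delta t)$. The mixed terms vanish in the limit because $w$ and $B_i$ are independent. The remaining sums converge because $u\mapsto k(\cdot-u)$ is continuous in $L^p$ and $\hat Y$ is jointly continuous. Thus

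$$d\Xi=F(\Xi,Y_t(L))\,dt+\nabla\xi_L\,\big(dX_i-F(X_i,y)\,dt\big)+\sqrt\delta\,\partial_\alpha\xi_L\,dw+\tfrac\delta2\big(\partial_\alpha^2\xi_L+\nabla^2\xi_L[\sigma,\sigma]\big)dt,$$

where $\partial_\alpha$ differentiates in the direction $\hat k$.

Since $k$ is smooth on $[L,\infty)$ with square-integrable derivatives, we also have

$$dY_t^{(j)}(L)=Y_t^{(j+1)}(L)\,dt+\sqrt\delta\,\hat k^{(j)}(L)\,dw.$$

Apply the ordinary Itô formula to $\Theta_M(\Xi_t,Y_t(L),\dots,Y_t^{(M)}(L))$. The transport terms combine to $(F\cdot\nabla+\mathcal D)\Theta_M$, which Lemma 2 evaluates. The chain rule identifies the other terms with those in (10). ∎
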